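# The Worst Case of the Perceptron Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many iterations the perceptron algorithm can use on a solvable system of linear inequalities with coefficients $\pm1$ in $n$ unknowns. We show that the maximum is at most $(1+o(1))\,n^{n+1}/4^{n-1}$ for even $n$, and that this value is asymptotically attained when $n=8(p+1)$ with $p\equiv1\pmod 4$ prime. The earlier upper and lower bounds differ by more than any power of $n$. In the same dimensions we show that the classical bound on the weights of a threshold function is asymptotically attained, and we determine the largest possible length of an iterate up to a constant factor.

## 1 Introduction

Let $V$ be a finite nonempty subset of $\mathbb R^n$. A vector $x$ with $vx>0$ for all $v\in V$ is a *separating vector*, and $V$ is *separable* if it has one. The perceptron algorithm [Rosenblatt, 1962] searches for such a vector by repeatedly adding to $x$ some $v\in V$ with $vx\le0$. We use the terminology of [Sundgot and Gulliksen].

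**DEFINITION 1.** *A sequence $x_{(0)},x_{(1)},\ldots$ is a $V$-chain if every difference $v=x_{(i+1)}-x_{(i)}$ belongs to $V$ and satisfies $vx_{(i)}\le0$. For separable $V$, the largest and the smallest number of steps in a $V$-chain from $0$ to a separating vector are denoted by $i_{\max}(V)$ and $i_{\min}(V)$.*

A set is *bipolar* if it consists of *sign vectors*, that is, vectors in $\{-1,1\}^n$. It is *binary* if its vectors have the form $\pm(v,1)$ with $v\in\{0,1\}^{n-1}$. These are the sets that arise when a linear classifier is trained on Boolean patterns. All our bounds are expressed through

$$H_n=\frac{n^{n/2}}{2^{n-1}}=2\Big(\frac n4\Big)^{n/2}.$$

In [Sundgot and Gulliksen] it is proved that $i_{\max}=O(n^3H_n^2)$ for separable bipolar sets, and that some such set has $i_{\min}\ge H_n/2$ when $n\ge4$ is a power of 2. A much better lower bound follows from [Håstad, 1994], where threshold functions are constructed that need integer weights of size $H_n\exp(-O(n^{\log_2(3/2)}))$ when $n$ is a power of 2. Since $\|x_{(i)}\|^2\le ni$, they force $H_n^2\exp(-O(n^{\log_2(3/2)}))$ iterations. In [Alon and Vũ, 1997] the construction is extended to all $n$, with a larger loss. We know of no better published lower bound.

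Call $n$ a *Paley dimension* if $n=8(p+1)$ for a prime $p\equiv1\pmod4$. Our main result is that

$$\max_V\, i_{\max}(V)=(1+o(1))\,nH_n^2=(1+o(1))\,\frac{n^{n+1}}{4^{n-1}}\tag{1}$$

as $n\to\infty$ through the Paley dimensions, where the maximum is over all separable bipolar sets in $\mathbb R^n$.

In section 2 we prove the upper bound in (1) for all even $n$, and with an extra factor $e/2$ for odd $n$. It is half of what the bound of [Novikoff, 1962] gives at the smallest possible margin. In section 3 we construct a sign matrix that is nearly orthogonal, but whose determinant falls to the least possible nonzero value when one column is replaced. This gives bipolar and binary sets with $i_{\min}\ge(4-o(1))H_n^2$. In section 4 we construct a chain that is longer by a factor $n/4$, which completes the proof of (1). Section 5 shows that the weight bound of [Muroga, Toda and Takasu, 1961] is attained up to a factor $1-O(1/n)$. Section 6 treats the length of the iterates, including the non-separable case.

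Our lower bounds are proved only in Paley dimensions. We do not determine the worst case of $i_{\min}$, nor the worst case for binary sets.

| SYMBOL | DESCRIPTION |
|---|---|
| $uv$, $\lVert u\rVert$ | inner product and euclidean length |
| $E$, $e_j$ | the all-ones vector and the $j$-th unit vector |
| $A^t$, $\lVert A\rVert_F$ | transpose and Frobenius norm; vectors are columns in matrix products |
| $\mathrm{proj}(u,L)$, $\mathrm{dist}(u,L)$ | projection onto, and distance from, the subspace $L$ |
| $\{y\}$ | fractional part of the real number $y$ |
| $\iota$ | $\sqrt{-1}$ |

## 2 Upper bound of $i_{\max}$

In this section $n\ge4$. The determinant of an $m\times m$ sign matrix is divisible by $2^{m-1}$. By the Cauchy–Binet formula, the Gram matrix $G$ of $m$ linearly independent sign vectors therefore satisfies

$$\det G\ge4^{m-1}.\tag{2}$$

For separable $V$, let $Y$ be the shortest vector with $vY\ge1$ for all $v\in V$. We first bound $\|Y\|$, and then show that a very long chain stays relatively close to the line spanned by $Y$.

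**LEMMA 2.** *If $V$ is separable and bipolar, then $\|Y\|^2\le eH_n^2$. If $n$ is even, then $\|Y\|^2\le2H_n^2$.*

*Proof.* By minimality, $Y$ lies in the span of linearly independent $v_1,\ldots,v_m\in V$ with $v_jY=1$. If $G$ is their Gram matrix, then

$$1+\|Y\|^2=1+E^tG^{-1}E=\det(G+EE^t)/\det G .$$

Hadamard's inequality bounds the numerator by $(n+1)^m\le en^m$.

For even $n$ all entries of $G+EE^t$ are odd. We use the following bound of [Ehlich, 1964] and [Wojtas, 1964]: a positive definite $m\times m$ matrix with diagonal entries $n+1$, and with all entries of modulus at least 1, has determinant at most $n^{m-1}(n+m)$. The numerator is thus at most $2n^m$. Both claims follow from (2), since $n^m/4^{m-1}\le H_n^2$. □

The next lemma refines the invariant sets of [Sundgot and Gulliksen, Lemma 10]. Related sets, built from chains of subspaces, appear in [Czerwiński et al., 2026]. Both papers use one radius for each dimension. We let the radius depend on the vectors that span the subspace, and we keep track of how strongly each inequality is violated.

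Let $U$ be a finite set of pairs $(u,b)$ with $u\in\mathbb R^n$, $\|u\|\le1$ and $b\ge0$. For a list $(u_1,b_1),\ldots,(u_m,b_m)$ from $U$ with linearly independent $u_j$, put

$$L_j=\mathrm{Span}(u_1,\ldots,u_j),\qquad c_j=\|\mathrm{proj}(u_j,L_{j-1})\|,\qquad s_j=\mathrm{dist}(u_j,L_{j-1}),$$

$$K_0=0,\qquad K_j^2=K_{j-1}^2+\frac{(1+c_jK_{j-1}-b_j)^2}{s_j^2}.$$

The list is *admissible* if $b_j<1+c_jK_{j-1}$ for every $j$. The empty list is admissible.

**LEMMA 3.** *Suppose that every step of a sequence $y_{(0)},y_{(1)},\ldots$ has the form $y\mapsto y+u$, where $(u,b)\in U$ and $uy\le-b$. Then $\|y_{(i)}\|^2\le\|y_{(0)}\|^2+\max K_m^2$, the maximum being over all admissible lists.*

*Proof.* Let $F(y)$ be the maximum of $\mathrm{dist}(y,L_m)^2+K_m^2$ over admissible lists. Since $\|y\|^2\le F(y)\le\|y\|^2+\max K_m^2$, it suffices to show that no step increases $F$.

Let $y'=y+u$, and take a longest list that attains $F(y')$. Comparison with the empty list gives $\|\mathrm{proj}(y',L_m)\|\le K_m$. If $\mathrm{dist}(y',L_m)\le\mathrm{dist}(y,L_m)$, then $F(y')\le F(y)$.

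Otherwise $u=\mathrm{proj}(u,L_m)+sf$, where $s>0$ and $f$ is a unit vector orthogonal to $L_m$ with $fy'>0$. Writing $c=\|\mathrm{proj}(u,L_m)\|$, we get

$$0<s\,(fy')=uy'-\mathrm{proj}(u,L_m)\,y'\le1-b+cK_m.$$

So the list remains admissible when $(u,b)$ is appended. This lowers the squared distance by $(fy')^2$ and raises $K_m^2$ by at least as much, contrary to the choice of a longest list. □

**LEMMA 4.** *For an admissible list, let $\pi_j=s_1\cdots s_j$, and let $q\in L_m$ be defined by $u_jq=b_j$ for all $j$. Then*

$$\pi_mK_m\le2\sqrt n,\qquad \pi_m\|q\|=O(\sqrt{n\log n}).$$

*Proof.* Put $k_j=\pi_jK_j$, $\beta_j=\pi_{j-1}b_j$ and $t_j=\pi_{j-1}+c_jk_{j-1}$. Then $0\le\beta_j<t_j$ and $k_j^2=s_j^2k_{j-1}^2+(t_j-\beta_j)^2$. Since $c_j^2+s_j^2\le1$, it follows that

$$k_j^2+\beta_jt_j\le k_{j-1}^2+2c_j\pi_{j-1}k_{j-1}+\pi_{j-1}^2.\tag{3}$$

We have $c_j^2\pi_{j-1}^2\le\pi_{j-1}^2-\pi_j^2$, so $\sum c_j\pi_{j-1}\le\sqrt n$ by the Cauchy–Schwarz inequality. The right side of (3) is at most $(k_{j-1}+c_j\pi_{j-1})^2+1$, and induction gives

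$$k_j\le\sum_{l\le j}c_l\pi_{l-1}+\sqrt j\le2\sqrt n.$$

This is the first claim. Summing (3) now gives $\sum\beta_j^2\le\sum\beta_jt_j\le5n$.

Let $q_j=\pi_j\|\mathrm{proj}(q,L_j)\|$. From $u_jq=b_j$ we obtain

$$q_j^2\le s_j^2q_{j-1}^2+(c_jq_{j-1}+\beta_j)^2\le(q_{j-1}+c_j\beta_j)^2+\beta_j^2.$$

The same induction gives $q_m\le\sum c_j\beta_j+\sqrt{5n}$. We split this sum in two.

The indices with $\pi_{j-1}\ge1/n$ form an initial segment. On it $\sum c_j^2\le1+2\log n$, because $s_j^2\le\exp(-c_j^2)$. By Cauchy–Schwarz, these indices contribute $O(\sqrt{n\log n})$.

For a later index put $r=k_{j-1}+\pi_{j-1}$. Then $t_j\ge c_jr$, and (3) gives $c_j\beta_jr\le r^2-k_j^2\le2r(r-k_j)$. Hence $c_j\beta_j\le2(k_{j-1}-k_j+1/n)$, and the later indices contribute at most $4\sqrt n+2$. □

**THEOREM 5.** *Let $V\subset\mathbb R^n$ be separable and bipolar. If $n$ is even, then*

$$i_{\max}(V)\le(1+O(n^{-1/6}))\,nH_n^2.$$

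*If $n$ is odd, the bound holds with an extra factor $e/2$.*

*Proof.* Along a chain from $0$ we have $i\le x_{(i)}Y$ and $\|x_{(i)}\|^2\le ni$. This gives Novikoff's bound $i\le n\|Y\|^2$, so we may assume that $\|Y\|\ge H_n$. We may also assume that $n$ is large.

Write $x_{(i)}=\mu_iY+y_{(i)}$ with $y_{(i)}\perp Y$. The numbers $\mu_i$ increase, and $i\le\mu_i\|Y\|^2$. We claim that

$$\|y_{(i)}\|=O(n^{5/6}\|Y\|)\quad\text{for all }i.\tag{4}$$

Put $\varepsilon=n^{-1/3}$. Up to and including the first index with $\mu_i\ge\varepsilon n$, the claim follows from $\|y_{(i)}\|^2\le ni\le n+\varepsilon n^2\|Y\|^2$. From that index on, Lemma 3 applies to $y_{(i)}/\sqrt n$ with the pairs

$$u=\mathrm{proj}(v,Y^\perp)/\sqrt n,\qquad b=\varepsilon\,vY\qquad(v\in V).$$

Consider a nonempty admissible list, coming from $v_1,\ldots,v_m$. Here $m\le n-1$. The Gram matrix of the $v_j/\sqrt n$ is the Gram matrix of the $u_j$ plus the rank one matrix with entries $b_jb_l/(\varepsilon^2n\|Y\|^2)$. Taking determinants and using (2), we get

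$$\pi_m^2+\frac{\pi_m^2\|q\|^2}{\varepsilon^2n\|Y\|^2}\ge\frac{4^{m-1}}{n^m}\ge\frac n{4H_n^2}.$$

By Lemma 4 the second term on the left is $O(n^{2/3}\log n/H_n^2)$. Thus $\pi_m^2\ge n/(8H_n^2)$, and Lemma 4 gives $K_m^2\le32H_n^2$. So $\|y_{(i)}\|^2$ can grow by at most a further $32nH_n^2$, which proves (4).

As in [Sundgot and Gulliksen, Lemma 2], the distance from $x_{(i)}$ to $\frac n2Y$ never increases, since adding $v$ changes its square by $2vx_{(i)}+n-n\,vY\le0$. If $\mu_i$ ever exceeds $n/2$, then at the first such index this distance is at most $\|y_{(i)}\|+\sqrt n$. Hence $\mu_i\le n/2+O(n^{5/6})$ for all $i$, and Lemma 2 finishes the proof. □

## 3 Lower bound of $i_{\min}$

To attain Lemma 2 we need a sign matrix with determinant $\pm2^{n-1}$ in which $n-1$ columns are almost orthogonal. We begin by substituting small blocks into a conference matrix, in the manner of [Paley, 1933] and [Williamson, 1944]. The blocks are chosen so that the failure of orthogonality is described by long cycles. A few sign changes then link the recurrences along these cycles into one triangular system. Triangular systems also underlie the constructions of [Sundgot and Gulliksen] and [Alon and Vũ, 1997]. The last step uses the known operation of switching a closed quadruple; see [Orrick, 2008].

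**LEMMA 6.** *Let $n=8(p+1)$ be a Paley dimension. There are $n\times n$ sign matrices $N_0$ and $N$, a sign vector $s$, a set $S$ of nine row indices, and a vector $\phi\in\{0,\pm1\}^n$ with four nonzero entries, all in $S$, such that the following hold.*

(a) *In each row of $N_0N_0^t-nI$ the absolute values of the entries sum to at most 8.*

(b) *$N$ differs from $N_0$ in at most 27 entries, all in rows from $S$.*

(c) *Both matrices have last column $E$. This vector is orthogonal to $s$, to $\phi$, and to the other columns of $N_0$.*

(d) *The matrix $A$ obtained from $N$ by replacing its last column by $s$ has $|\det A|=2^{n-1}$.*

(e) *There is a set $Z$ of $2(p-1)$ columns, common to $N_0$, $N$ and $A$, each of which is orthogonal to $s$ and has inner product $\pm4$ with $\phi$. Moreover, $\phi$ is a linear combination of the columns of $A$ outside $Z$.*

*Proof.* **A nearly orthogonal matrix.** Let $\chi$ be the quadratic character of $\mathbb F_p$. Paley's matrix $C$ is indexed by $\mathbb F_p\cup\{\infty\}$ and has entries $C_{ab}=\chi(a-b)$, $C_{a\infty}=C_{\infty a}=1$ and $C_{\infty\infty}=0$. It is symmetric, and $C^2=pI$.

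Regard $X=\mathbb C^{\mathbb F_p\cup\{\infty\}}$ as a real euclidean space. Let $T$ be $\iota$ times the permutation $a\mapsto a+1$ that fixes $\infty$. It is orthogonal and commutes with $C$. Let $f_0$ and $h_0$ be the unit vectors at $0$ and $\infty$, and put $f_k=T^kf_0$ and $h_k=T^kh_0$. Then $f_{k+2p}=-f_k$ and $h_{k+2}=-h_k$. We use the orthonormal basis of $X$ formed by $h_0$, $h_1$ and the $f_k$ with $-p<k\le p$. We have

$$f_k(Cf_l)=\mathrm{Re}(\iota^{k-l})\chi(k-l),\qquad f_k(Ch_l)=\mathrm{Re}(\iota^{k-l}),\qquad h_k(Ch_l)=0.\tag{5}$$

Define

$$P=\begin{bmatrix}1&-1&1&-1\\1&1&1&1\\1&-1&1&-1\\1&1&1&1\end{bmatrix},\quad
Q=\begin{bmatrix}1&-1&-1&1\\1&1&-1&-1\\-1&1&1&-1\\-1&-1&1&1\end{bmatrix},\quad
W=\begin{bmatrix}-1&-1&-1&1\\1&-1&-1&-1\\1&-1&1&1\\1&1&-1&1\end{bmatrix}.$$

These satisfy $P^tQ=0$, $P^tP+Q^tQ=8I$, $W^tW=4I$ and $W^tP=-Q^tW$. On $X\otimes\mathbb R^4=\mathbb R^n$ put

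$$B=CT^{-1}\otimes P+C\otimes Q+(I+T^{-1})\otimes W.$$

By (5), in each position exactly one of $CT^{-1},C,I,T^{-1}$ has a nonzero entry, and that entry is $\pm1$. So $B$ is a sign matrix. The four identities give

$$B^tB=nI+4(T+T^{-1})\otimes I.\tag{6}$$

Thus $B$ is invertible and commutes with $B^tB$, so $BB^t=B^tB$. Since $T+T^{-1}$ annihilates $h_0$ and $h_1$, each of the eight columns belonging to these two vectors is orthogonal to all other columns of $B$.

**Nine coordinates.** A vector in $X\otimes\mathbb R^4$ has a *block* in $\mathbb R^4$ at each basis vector of $X$. Let $\mathcal L$ be the subspace, of dimension $n/2$, consisting of the vectors

$$\xi=\sum_{k=1}^{p-1}(f_k-f_{-k})\otimes\xi_k+f_p\otimes\xi_p+h_0\otimes g_0+h_1\otimes g_1,$$

where $\xi_k\in\mathbb R^4$, $g_1=(0,\zeta_1,0,\zeta_2)$ and $g_0=(\zeta_3,0,\zeta_4,0)$. Write $\eta=\xi_1$.

The reflection $f_k\mapsto f_{-k}$, $h_k\mapsto h_{-k}$ commutes with $C$. The $f$-part of $\xi$ is odd under this reflection, and so is its image under $C\otimes I$. That image therefore has block $0$ at $f_0$ and $h_0$, and blocks $\theta,-\theta,\theta'$ at $f_1,f_{-1},h_1$. Here $\theta$ and $\theta'$ are combinations of $\xi_1,\ldots,\xi_p$ with scalar coefficients. By (5), the coefficient of $\xi_p$ is 1 in both. The blocks of $B\xi$ include

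$$\begin{aligned}
\text{at }f_0:&\quad W\eta+P\theta+Pg_1+Qg_0, &\qquad \text{at }h_0:&\quad P\theta'+W(g_1+g_0),\\
\text{at }f_{-1}:&\quad -(W\eta+Q\theta+Qg_1-Pg_0), & \text{at }h_1:&\quad Q\theta'+W(g_1-g_0).
\end{aligned}$$

Let $z_1,\ldots,z_4$ be the four coordinates at $f_0$, and let $-z_5,-z_6$ be the second and fourth coordinates at $f_{-1}$. Let $z_7,z_8$ be the second and fourth at $h_1$, and let $z_9$ be the second at $h_0$. These nine rows form $S$. Explicitly,

$$\begin{aligned}
z_1&=(W\eta+P\theta)_1-t_2,& z_4&=(W\eta+P\theta)_4+t_2,& z_7&=(Q\theta')_2-t_1,\\
z_2&=(W\eta+P\theta)_2+t_1,& z_5&=(W\eta+Q\theta)_2+t_4,& z_8&=(Q\theta')_4+t_2,\\
z_3&=(W\eta+P\theta)_3-t_1,& z_6&=(W\eta+Q\theta)_4+t_3,& z_9&=(P\theta')_2-t_2,
\end{aligned}\tag{7}$$

where

$$\begin{aligned}
t_1&=\zeta_1+\zeta_2+\zeta_3-\zeta_4,&\qquad t_3&=-\zeta_1+\zeta_2-\zeta_3-\zeta_4,\\
t_2&=\zeta_1+\zeta_2-\zeta_3+\zeta_4,& t_4&=\zeta_1-\zeta_2-\zeta_3-\zeta_4.
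\end{aligned}$$

Give the numbers $1,\ldots,8$ to the columns of $B$ that belong to the four components of $\xi_p$ and to $\zeta_1,\ldots,\zeta_4$. Consider the following linear forms, which we also regard as vectors in $\{0,\pm1\}^n$:

$$\begin{aligned}
\gamma_1&=z_2+z_7+z_5-z_6,&\qquad\gamma_5&=z_4,\\
\gamma_2&=z_4-z_8+z_5-z_6,&\gamma_6&=z_4+z_2-z_5,\\
\gamma_3&=z_3-z_7-z_5+z_6,&\gamma_7&=-z_4+z_1-z_6,\\
\gamma_4&=z_9+z_8-z_5+z_6,&\phi&=z_1-z_3+z_7+z_8.
\end{aligned}$$

By (7), each $\gamma_j$ agrees with column $j$ wherever $\gamma_j$ is nonzero. (For $j\le4$, take $\theta=\theta'=e_j$ and $\eta=\zeta=0$.) Subtracting $2\gamma_j$ from column $j$ therefore only changes signs. Let $B'$ be the result of doing this for $j=1,\ldots,7$ and replacing column 8 by $2\phi$.

**The determinant of $B'$.** We show that $|\det B'|=2^n$. By (6), $B^tB$ preserves $\mathcal L$ and $\mathcal L^\perp$. Its determinants on these two subspaces are equal, for the following reasons. On the span of the $f_k$, the map $T-T^{-1}$ is invertible, commutes with $T+T^{-1}$, and exchanges odd and even vectors. On the $h$-part, of which each subspace contains four dimensions, $B^tB$ equals $nI$. Both determinants are thus $|\det B|$.

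Since $B'=B$ on $\mathcal L^\perp$, the map $B'^tB$ preserves $\mathcal L$ and has the same diagonal block on $\mathcal L^\perp$ as $B^tB$. Consequently

$$|\det B'|=4^{n/2}\,\big|\det\big(\tfrac14B'^tB|_{\mathcal L}\big)\big|.\tag{8}$$

Put $\kappa=n/4$ and $\xi_0=0$. The coordinates of $\frac14B'^tB\xi$ in $\mathcal L$ are the vectors $\xi_{k-1}+\kappa\xi_k+\xi_{k+1}$ for $1\le k<p$, together with the eight numbers

$$F_j=(2\xi_{p-1}+\kappa\xi_p)_j-\tfrac12\gamma_j\ \ (1\le j\le4),\qquad F_j=\kappa\zeta_{j-4}-\tfrac12\gamma_j\ \ (5\le j\le7),\qquad F_8=\tfrac12\phi.$$

The first group is unitriangular in $\xi_2,\ldots,\xi_p$. We may therefore set it equal to zero and compute the determinant of $F_1,\ldots,F_8$ as forms in $\eta$ and $\zeta$. Each $\xi_k$ is then a scalar multiple of $\eta$, and so are $\theta$, $\theta'$ and $2\xi_{p-1}+\kappa\xi_p$. The values of these scalars will not matter. Using (7), we reduce each of the following combinations modulo the preceding ones.

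| combination | first reduces to | and then to |
|---|---|---|
| $F_8$ | $\frac12(z_1-z_3+z_7+z_8)$ | $-\eta_1-\eta_3$ |
| $F_1+F_3$ | $-\frac12(z_2+z_3)$ | $\eta_2-\eta_1$ |
| $F_1-F_2$ | $-\frac12(z_2-z_4+z_7+z_8)$ | $\eta_2+\eta_4$ |
| $F_2+F_4$ | $-\frac12(z_4+z_9)$ | $-\eta_1$ |
| $F_1$ | $\frac12(t_3-t_4)$ | $\zeta_2-\zeta_1$ |
| $F_6-F_5$ | $\frac12(t_4-t_1)$ | $-\zeta_2-\zeta_3$ |
| $F_5+F_7$ | $\frac12(t_2+t_3)$ | $2\zeta_1$ |
| $F_5$ | $-\frac12t_2$ | $-\frac12\zeta_4$ |

The left column is a unimodular transformation of $F_1,\ldots,F_8$, and the right column has determinant $\pm1$. By (8), $|\det B'|=2^n$.

**The last factor 2.** Consider the following four unchanged columns, taken with signs:

$$y_1=B(h_1\otimes e_1),\quad y_2=-B(h_1\otimes e_3),\quad y_3=-B(h_0\otimes e_2),\quad y_4=B(h_0\otimes e_4).$$

Their half-sum is $y_1'=B(h_0\otimes g_0+h_1\otimes g_1)$, where now $g_0=\frac12(0,-1,0,1)$ and $g_1=\frac12(1,0,-1,0)$. We have $Pg_0=Pg_1=0$. So each block of $y_1'$ at an $f_k$ is, up to sign, $Qg_0=(1,-1,-1,1)$ or $Qg_1=(1,1,-1,-1)$, and the block at $f_0$ is $Qg_0$. The blocks at $h_0$ and $h_1$ are $W(g_1+g_0)=(1,1,1,1)$ and $W(g_1-g_0)=(-1,1,-1,1)$. Hence $y_1'$ is a sign vector and $\phi y_1'=4$.

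It follows that in every row exactly one of $y_1,\ldots,y_4$ differs from the other three. The half-sums $y_2',y_3',y_4'$ with sign patterns $+-+-$, $++--$ and $+--+$ are then sign vectors too. The passage from the $y_j$ to the $y_j'$ is an orthogonal transformation. Put $s=y_1=\frac12\sum y_j'$.

Let $N_0$ be $B$ with these four columns replaced by the $y_j'$. Obtain $N$ from $N_0$ by subtracting $2\gamma_j$ from column $j$ for $j\le7$, and subtracting $2\phi$ from $y_1'$. This changes 27 signs. Obtain $A$ from $N$ by replacing column 8 by $s$. We have

$$2s-(y_1'-2\phi)-y_2'-y_3'-y_4'=2\phi.\tag{9}$$

So, after the column $s$ is doubled, column operations of determinant $\pm1$ turn $A$ into $B'$. Thus $|\det A|=2^{n-1}$.

Let $k$ be even with $0<|k|<p$. By (5), the column $B(f_k\otimes e_j)$ has inner product $\pm2(\chi(k)Q_{1j}-1)$ with $\phi$. This is $\pm4$ for two values of $j$, and we let $Z$ consist of these columns. Together with (9), this gives (e). Column 8 is orthogonal to $\phi$ by (7).

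Finally, move column 8 to the last place. Change the signs of rows, in all the matrices and in $s$ and $\phi$, so that this column of $N_0$ becomes $E$. Then (a) and (c) follow from (6) and the remarks after it. □

In section 4 we need to perturb $A$. Call $u\in\{0,\pm1\}^n$ *permitted* if it has at most $n^{0.8}$ nonzero entries, and each nonzero $u_l$ belongs to a column in $Z$ whose inner product with $\phi$ is $4u_l$. By (e), $A_u=A-2\phi u^t$ is then a sign matrix with the same determinant as $A$.

**LEMMA 7.** *Let $u$ be permitted, let $v_1,\ldots,v_n$ be the rows of $A_u$, and define $Y$ by $v_jY=1$ for all $j$.*

(i) *$|Y_n|=\big(1-O((1+\|u\|^2)/n)\big)H_n$ and $\|Y\|^2=(2+o(1))H_n^2$.*

(ii) *If $\sum\alpha_j=n$ and the first $n-1$ components of $\sum\alpha_jv_j$ form a vector of length at most 1, then $\|\alpha-E\|=O(n^{-1/2})$.*

*Proof.* Put $N_u=N-2\phi u^t$ and $D=N_u^tN_u/n-I$. The matrix $D$ has zero diagonal. By (a) and (b), $\|D\|_F=O((1+\|u\|)/\sqrt n)=o(1)$. Hence all singular values of $N_u$ are $(1+o(1))\sqrt n$, and $\det(I+D)=1-O(\|D\|_F^2)$. Cramer's rule gives $Y_n=\det N_u/\det A_u$, which proves the first estimate. The second follows by comparing lengths in

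$$N_u(Y_1,\ldots,Y_{n-1},-1)^t=-Y_ns.$$

In (ii), the vector $N_u^t(\alpha-E)$ has last component 0, and by (b) and (c) its length is $O(1)$. The estimate of the singular values gives the claim. □

In particular, for large $n$, part (ii) applies to the vector $\alpha$ defined by

$$\sum_j\alpha_jv_j=\frac{nY}{\|Y\|^2}.\tag{10}$$

**THEOREM 8.** *In every Paley dimension there is a separable bipolar set, and also a separable binary set, with*

$$i_{\min}\ge(4-o(1))H_n^2=(16-o(1))\Big(\frac n4\Big)^n.$$

*Proof.* Take $u=0$ and $V=\{v_1,\ldots,v_n\}$, and let $n$ be large. The $\alpha_j$ in (10) are positive. All inner products of sign vectors are even, since $n$ is even. So a separating iterate $x_{(i)}$ has $v_jx_{(i)}\ge2$ for every $j$, and

$$i=x_{(i)}Y=\frac{\|Y\|^2}n\sum_j\alpha_j\,v_jx_{(i)}\ge2\|Y\|^2=(4+o(1))H_n^2.$$

For the binary case, replace each row $(a_1,\ldots,a_n)$ by the binary vector $(\frac{a_1+a_2}2,\ldots,\frac{a_1+a_n}2,a_1)$. The vector $\tilde Y$ having inner product 1 with all the new rows has $2Y_n$ as a component. By [Sundgot and Gulliksen, Lemma 6 and the paragraph following it], the signs of any $n$ linearly independent binary vectors can be changed so that $i_{\min}\ge\|\tilde Y\|^2$. □

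## 4 Lower bound of $i_{\max}$

We now construct a chain that advances almost to the point $\frac n2Y$. Adding $v_k$ to $x$ raises $v_kx$ by $n$ and slightly lowers about half of the other products, much as in a chip-firing game [Björner, Lovász and Shor, 1991]. If the residues of these products modulo $n$ are evenly spread, the products cannot all be positive until their mean is about $n/2$. We keep the residues spread by holding back the nine rows in $S$ and adding one of them at suitable moments.

Let $n$ be a large Paley dimension and put $r=\lfloor n^{0.8}\rfloor$. Call the indices in $S$ *special* and the others *ordinary*. Let $M_+$ and $M_-$ be the sets of ordinary $k$ with $s_k=1$ and $s_k=-1$, so that $n/2-9\le|M_\pm|\le n/2$. "Almost all pairs" means all but $o(n^2)$ pairs of ordinary indices.

By Lemma 6, $A$ has operator norm $O(\sqrt n)$, and its rows $a_j$ satisfy

$$a_ja_k=n\,[j=k]+s_js_k-1+\epsilon_{jk}.\tag{11}$$

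Here every $\epsilon_{jk}$ is $O(1)$, and $\sum_j|\epsilon_{jk}|=O(1)$ when $k$ is ordinary.

**LEMMA 9.** *There are a permitted vector $u$ and a sign vector $w$ such that the numbers $b_k=ua_k$ and $d_k=wa_k$ satisfy*

$$|b_k|\le r,\qquad\sum_kb_k^2=O(nr),\qquad\sum_{k\in M_\pm}b_k=O(r),\qquad\sum_{k\in M_\pm}d_k=O(n),\tag{12}$$

*and, for almost all pairs,*

$$n^{0.39}\le|b_j-b_k|\le n^{0.41},\qquad n^{0.49}\le|d_j-d_k|\le n^{0.51}.\tag{13}$$

*Proof.* Fix $r$ columns from $Z$, forming a submatrix $A'$. Let $u$ be the permitted vector supported on a uniformly random subset of these columns, and let $w$ be a uniformly random sign vector.

The first two bounds in (12) always hold. So does the third, since the columns of $A'$ are orthogonal to $E\pm s$. The vectors $\sum_{M_\pm}a_k$ have length $O(n)$. By Chebyshev's inequality, the fourth bound holds with probability at least $1/2$ for a suitable constant. The upper bounds in (13) hold for almost all pairs because $\sum b_k^2=O(nr)$ and $\sum d_k^2=O(n^2)$.

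We have $\|A'A'^t\|_F^2\le r(n+8)^2$. Thus all but $O(n^2/r)$ pairs of rows of $A'$ differ in at least $r/4$ places. For such a pair, $(b_j-b_k)/2$ is a translate of a symmetric binomial variable with at least $r/4$ trials. So $|b_j-b_k|<n^{0.39}$ has probability $O(n^{-0.01})$. By (11), distinct rows of $A$ differ in $n/2+O(1)$ places, so $|d_j-d_k|<n^{0.49}$ also has probability $O(n^{-0.01})$. By Markov's inequality, with probability $1-o(1)$ the lower bounds in (13) hold for almost all pairs. □

**THEOREM 10.** *In every Paley dimension there is a separable bipolar set $V$ of at most $n+1$ vectors with*

$$i_{\max}(V)\ge(1-o(1))\,nH_n^2.$$

*Proof.* Take $u$ and $w$ from Lemma 9. Let $v_j=a_j-2\phi_ju$, and let $Y$ and $\alpha$ be as in Lemma 7 and (10). Note that $v_k=a_k$ for ordinary $k$. After replacing $w$ by $-w$ if necessary, we have $wY\ge0$. Then $Y+w/(2n)$ separates $V=\{w,v_1,\ldots,v_n\}$. Number the rows so that $\phi_1\ne0$, and fix $0<\varepsilon<1/4$.

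**The sequence.** The first step adds $w$ to $0$. If $v_j$ has since been added $c_j$ times, then for any real $t$ the current vector is

$$x=w+\frac{nt}{\|Y\|^2}Y+\sum_j\theta_jv_j,\qquad\theta=c-t\alpha.\tag{14}$$

The remaining steps are arranged in stages $\ell=1,2,\ldots$. Put $L_0=0$, $L_1=n^{0.45}$, and $L_\ell=n^{0.7}$ for $\ell\ge2$. Let $t_\ell=L_1+\cdots+L_\ell$, with $t_\ell=0$ for $\ell\le0$, and let $\mu_\ell=nt_\ell/\|Y\|^2$. We perform every stage for which $\mu_\ell\le(\frac12-2\varepsilon)n$.

Stage $\ell$ uses an integer $\delta_\ell\in[0,L_{\ell-1}/2]$, to be chosen below, and has two parts.

(A) Add special vectors until $c_1=\lfloor t_{\ell-2}\alpha_1\rfloor+\delta_\ell$ and $c_j=\lfloor t_{\ell-2}\alpha_j\rfloor$ for the other $j\in S$. Then define, for ordinary $k$,

$$D_\ell=\phi\,(c-t_\ell\alpha),\qquad\beta_k=\frac{2D_\ell b_k-d_k}n,\qquad\omega_k=t_\ell\alpha_k+\beta_k.$$

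(B) While some ordinary $k$ has $c_k<\omega_k$, add an ordinary $v_k$ for which $c_k-\omega_k$ is least.

Since $\alpha_j=1+o(1)$, the targets in (A) never decrease from one stage to the next. Part (A) is empty in stage 1. From $\phi E=0$ we get $\phi\alpha=O(n^{-1/2})$, and so

$$D_\ell=\phi_1\delta_\ell+O(1+L_\ell/\sqrt n)=O(L_\ell).\tag{15}$$

At the end of stage $\ell$, each ordinary $k$ satisfies

$$|c_k-t_\ell\alpha_k|\le2+O(L_\ell|b_k|/n).\tag{16}$$

Indeed, $c_k\ge\omega_k$, and $c_k$ is either 0 or less than $1$ plus the value that $\omega_k$ had when $v_k$ was last added. It follows that throughout stage $\ell$ we have $c_j-t_\ell\alpha_j=O(L_\ell)$ for all $j$. All implied constants are independent of $\ell$.

It remains to choose the $\delta_\ell$ so that the sequence is a $V$-chain.

**The steps in (A).** Let $\ell\ge2$ and $L=L_{\ell-1}$, and use (14) with $t=t_{\ell-1}$. During (A), each special $j$ has $\theta_j=O(L)$ and $\theta_j\le-L/3$. By (12) and (16), the ordinary part of $\theta$ has length $O(\sqrt n+L\sqrt{r/n})$.

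Fix a special $j$. By (11) and (12), the products $v_jv_k$ with $k$ ordinary form a vector of length $O(\sqrt{nr})$, and the products of $v_j$ with the other special vectors are $O(r)$. Hence

$$v_jx\le2n-\frac{nL}3+O(n\sqrt r+Lr)<0,$$

because $\sqrt r=o(L)$ and $r=o(n)$. So the steps in (A) are allowed for every choice of the $\delta_\ell$.

**The steps in (B).** Use (14) with $t=t_\ell$, and put $\psi_j=c_j-\omega_j=\theta_j-\beta_j$ for ordinary $j$. Let $v_k$ be the vector about to be added, and let $M$ be the one of $M_+,M_-$ that does not contain $k$. Since $\sum\theta_jv_j=\sum\theta_ja_j-2D_\ell u$, formula (11) gives

$$v_kx=d_k+\mu_\ell-2D_\ell b_k+n\theta_k-2\sum_{j\in M}\theta_j+O(L_\ell).$$

By (12) and (15), $\sum_M\beta_j=O(L_\ell)$. Therefore

$$v_kx=\mu_\ell+(n-2|M|)\psi_k-2\sum_{j\in M}(\psi_j-\psi_k)+O(L_\ell).$$

Here $\psi_k<0$ and $2|M|\le n$. Each $\psi_j-\psi_k$ is nonnegative and congruent to $\omega_k-\omega_j$ modulo 1. Thus

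$$v_kx\le\mu_\ell-G_\ell+O(L_\ell),\qquad\text{where}\quad G_\ell=\min_\pm\ \inf_{y\in\mathbb R}\ 2\sum_{j\in M_\pm}\{y-\omega_j\}.\tag{17}$$

**The first two stages.** Suppose that $\omega_j-\omega_k$ has distance at least $\rho$ from the integers for almost all pairs. Then for each $y$ only $o(n)$ indices have $\{y-\omega_j\}<\rho$, and so $G_\ell\ge(1-o(1))\rho n$. We have

$$\omega_j-\omega_k=t_\ell(\alpha_j-\alpha_k)+\frac{2D_\ell(b_j-b_k)}n-\frac{d_j-d_k}n.\tag{18}$$

Since $\|\alpha-E\|=O(n^{-1/2})$, almost all pairs satisfy $|\alpha_j-\alpha_k|\le n^{-0.99}$ as well as (13). Consider such a pair.

In stage 1 we have $D_1=O(1)$. The first two terms of (18) are $O(n^{-0.54})$, while the third has modulus between $n^{-0.51}$ and $n^{-0.49}$. We may take $\rho=n^{-0.52}$.

In stage 2 choose $\delta_2=\lfloor L_1/2\rfloor$, so that $|2D_2|=(1+o(1))n^{0.45}$. The first and third terms of (18) are $O(n^{-0.29})$, while the second has modulus between $\frac12n^{-0.16}$ and $2n^{-0.14}$. We may take $\rho=n^{-0.17}$.

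In both stages $\mu_\ell=o(1)$ and $L_\ell=o(G_\ell)$. So (17) gives $v_kx<0$.

**The later stages.** Fix a real trigonometric polynomial $f$ of period 1, with constant term at least $\frac12-\varepsilon$, such that $f(y)\le\{y\}$ for all $y$. Let $\ell\ge3$. As a function of $\delta=\delta_\ell$, the number $\omega_j$ is a constant plus $2\phi_1\delta b_j/n$.

Let $h\ne0$ be one of the finitely many frequencies of $f$, and let $j,k$ satisfy (13). Then $h(b_j-b_k)/n=o(1)$. Summing a geometric series, we see that the mean of $\exp(2\pi\iota h(\omega_j-\omega_k))$ over the integers $\delta\in[0,n^{0.7}/2]$ is $O(n^{1-0.7-0.39})=o(1)$. Hence the mean of

$$\sum_h\sum_\pm\Big|\sum_{j\in M_\pm}\exp(2\pi\iota h\omega_j)\Big|^2$$

is $o(n^2)$, uniformly in $\ell$. Choose $\delta_\ell$ to minimize this sum. Then

$$G_\ell\ge\min_\pm\ \inf_y\ 2\sum_{j\in M_\pm}f(y-\omega_j)\ge\big(\tfrac12-\varepsilon-o(1)\big)n,$$

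and (17) again gives $v_kx<0$.

So the sequence is a $V$-chain. If $\ell$ is its last stage, its number of steps exceeds

$$\sum_jc_j=nt_\ell+O(n^{1.7})=\big(\tfrac12-2\varepsilon\big)n\|Y\|^2+O(n^{1.7})=(1-4\varepsilon+o(1))\,nH_n^2.$$

The chain can be continued to a separating vector, and $\varepsilon$ was arbitrary. □

Theorems 5 and 10 together prove (1).

## 5 The bound of Muroga, Toda and Takasu

Every separable bipolar set has a separating vector whose components are integers of modulus at most $H_n$. This bound goes back to [Muroga, Toda and Takasu, 1961]. To obtain it, enlarge $V$ to a separable bipolar set that spans $\mathbb R^n$. A vertex of $\{x:vx\ge1\text{ for }v\in V\}$ has the form $M^{-1}E$ for a sign matrix $M$. Multiply it by $|\det M|/2^{n-1}$, and apply Cramer's rule and Hadamard's inequality.

The examples of [Håstad, 1994] come within a subexponential factor of this bound. We show that no constant factor can be saved.

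**THEOREM 11.** *In every Paley dimension there is a separable bipolar set for which every separating vector $x\in\mathbb Z^n$ satisfies*

$$|x_n|\ge(1-O(1/n))\,H_n.$$

*Proof.* Take the rows $v_j$ of $A$, and define $\alpha$ by $\sum\alpha_jv_j=ne_n/Y_n$. Taking the inner product with $Y$ gives $\sum\alpha_j=n$. By Lemma 7(ii), all $\alpha_j$ are positive when $n$ is large. Since $v_jx\ge1$ for every $j$,

$$\frac{x_n}{Y_n}=\frac1n\sum_j\alpha_j\,v_jx\ge1.$$

Now apply Lemma 7(i) with $u=0$. □

## 6 Boundedness Theorem

We finally drop the assumptions that $V$ is separable and that $x_{(0)}=0$. Every $V$-chain is bounded [Block and Levin, 1970]. Quantitative versions are given in [Sundgot and Gulliksen], [Amaldi and Hauser, 2005] and [Czerwiński et al., 2026]. The last paper obtains the radius $n^{n^2/2+o(n^2)}$ for steps in $\pm\{0,1\}^n$. The lemmas of section 2 give the radius $2n^{n/2+1}$ in that case. For bipolar sets they give a radius that is optimal up to a constant factor.

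**THEOREM 12.** *Let $n\ge4$ and $R\ge1$. If $V\subset\mathbb Z^n$ consists of vectors of length at most $R$, then every $V$-chain satisfies*

$$\|x_{(i)}\|^2\le\|x_{(0)}\|^2+4nR^{2n+2}.$$

*If $V$ is bipolar, then*

$$\|x_{(i)}\|^2\le\|x_{(0)}\|^2+4n^2H_n^2.$$

*In every Paley dimension, some bipolar chain from $0$ reaches $\|x_{(i)}\|^2\ge(\frac12-o(1))\,n^2H_n^2$.*

*Proof.* Apply Lemmas 3 and 4 to the sequence $x_{(i)}/R$ and the pairs $(v/R,0)$. This gives

$$\|x_{(i)}\|^2\le\|x_{(0)}\|^2+\frac{4nR^2}{\min\pi_m^2}.$$

Linearly independent integer vectors have Gram determinant at least 1, so $\pi_m^2\ge R^{-2n}$. In the bipolar case take $R=\sqrt n$. Then (2) gives $\pi_m^2\ge4^{m-1}/n^m\ge H_n^{-2}$.

For the lower bound, the chain of Theorem 10 reaches a vector $x$ with $xY\ge\sum c_j\ge(\frac12-o(1))\,n\|Y\|^2$. Hence $\|x\|^2\ge(\frac14-o(1))\,n^2\|Y\|^2$, and Lemma 7(i) gives the claim. □
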